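# The best per-agent tracking error of distributed primal-dual dynamics on sparse weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how small the worst agent's tracking error in distributed primal-dual dynamics can be made by choosing the network. The $N$ time-varying costs have Hessians between $I/\kappa$ and $I$, and their gradients drift at the optimizer with at most unit speed. Networks are undirected and weighted, with Laplacian norm at most one. Existing contraction bounds on this error grow at least like $\sqrt N$. We construct networks of maximum degree three, with weights depending on $\kappa$, on which the unmodified dynamics contract in a norm within a polylogarithmic factor of the maximum norm. Every agent's asymptotic error is then $(\log N)^{O(\log 2\kappa)}$, in every dimension. Conversely, for fixed $\kappa$ and large $N$, every bounded-degree network has error $(\log N)^{\Omega(\log 2\kappa)}$ for some quadratic costs with time-varying Hessians in dimension $2N+2$. On bounded-degree networks, polylogarithmic error also forces the contraction rate to vanish as $N$ grows.

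## 1 Introduction

**Problem statement and motivation.** In distributed primal-dual (PD) dynamics, $N$ agents follow the minimizer of a time-varying sum of private costs by exchanging estimates and multipliers with their neighbors. Cisneros-Velarde, Jafarpour and Bullo proved that these dynamics are partially contractive for smooth, strongly convex costs. They deduced a tracking bound that improves with the contraction rate [1, Theorems 5.1 and 6.3].

That bound concerns a Euclidean norm of the stacked error, and it is at least of order $N$ when each gradient drifts at unit speed. Each agent, however, acts on its own estimate, and a Euclidean bound does not prevent the whole error from accumulating at one agent. We ask how far the bound can be improved for the worst agent if the algorithm is kept and the network may be any sparse weighted graph.

**Literature review.** The dynamics go back to [2], and their contraction analysis on weighted graphs appears in [3]. Gokhale, Davydov and Bullo [4] sharpened the contraction rate, and Davydov et al. [5] sharpened the passage from contraction to tracking. The latter result holds in any norm, but the norms provided for PD dynamics are of Euclidean type, so together these works give order $\sqrt N$ at best. We know of no published polylogarithmic bound for this class of costs on any bounded-degree family.

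Per-agent bounds are also the subject of scalable input-to-state stability [6]. Expanders avoid several scalability failures of consensus dynamics [7, 8]. For PD dynamics, one difficulty is that the slow modes follow the squared Laplacian, whose semigroup on an unweighted graph is Markovian only if the graph is complete [9].

Our proofs borrow several ideas. The graph is a weighted, degree-reduced version of the recursive swapped networks of [10]. We construct weights by Rubio de Francia's iteration [11] and use scaled diagonal dominance as in [12]. Section 3 adapts the small-gain theorem [13] and the lossless S-procedure [14]. Theorem 5.1(iii) was suggested by the non-real $\ell^p$ spectra of regular trees [15].

**Contributions.** Let $\Gamma_\kappa(\mathcal G)$ be the worst asymptotic error of an agent of the network $\mathcal G$, over all dimensions and under the normalizations in the abstract.

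(i) We construct arbitrarily large weighted networks of maximum degree three with $\Gamma_\kappa\le(\log N)^{O(\log2\kappa)}$. The result covers nonlinear, heterogeneous costs and follows from contraction in a norm close to the maximum norm (Theorem 4.1).

(ii) For fixed $\kappa$ and large $N$, every bounded-degree network has $\Gamma_\kappa\ge(\log N)^{\Omega(\log2\kappa)}$ (Corollary 5.4). The optimal exponent is therefore of order $\log 2\kappa$. In particular, no bounded-degree design has a bound that is polynomial in both $\kappa$ and $\log N$.

(iii) Already for $\kappa=1$, every bounded-degree network has error at least of order $\log^3N$ and at least of order $N^{\Omega(\lambda_2/\lambda_N)}$ (Theorem 5.1). Hence the contraction rate must be sacrificed to obtain (i).

**Paper organization.** Section 2 fixes the setting. Section 3 relates per-agent tracking to weighted Euclidean norms. Section 4 gives the construction and Section 5 the lower bounds. Section 6 concludes.

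## 2 Preliminaries and notation

### 2.1 Notation and definitions

The letter $C$ denotes absolute positive constants that may change between occurrences, $\log$ is the natural logarithm, and $\mathrm i$ is the imaginary unit. Inequalities between vectors are entrywise.

A *network* is a connected undirected graph on $N\ge2$ agents with positive edge weights, whose Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le1$. The last inequality is a budget on the coupling gains. It implies $L_{vv}\le1$ and $\|L\|_\infty\le2$. The *degree* of an agent is its number of neighbors. We write $L^+$ for the pseudoinverse and $\Pi=\mathbf 1\mathbf 1^\top/N$, and we abbreviate $L\otimes I_n$ to $L$.

For a vector $a$ with one block $a(v)$ per agent, let $|a(v)|$ be the Euclidean norm of that block. Given a weight $\phi\ge0$, set
$$\|a\|_{\max}=\max_v|a(v)|,\qquad \|a\|_\phi^2=\sum_v\phi(v)|a(v)|^2 .$$
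Matrix norms are the induced ones.

### 2.2 The dynamics and their tracking gain

Agent $v$ has a cost $f_v(\cdot,t):\mathbb R^n\to\mathbb R$, and $x^*(t)$ minimizes the sum of the costs. We use two assumptions.

- **(A1)** Each $\nabla f_v$ is continuously differentiable in $(x,t)$, and $\kappa^{-1}I\preceq\nabla^2f_v\preceq I$.
- **(A2)** $|(\partial_t\nabla f_v)(x^*(t),t)|\le\beta$ for all $v$ and $t$.

In [1] the drift bound is assumed at every point, although the proof uses it only at $x^*(t)$. The distributed PD dynamics are
$$\dot x=-\nabla f(x,t)-L\nu,\qquad \dot\nu=Lx,\tag{1}$$
where $x$ and $\nu$ stack the agents' variables $x^v,\nu^v\in\mathbb R^n$, and $f(x,t)=\sum_vf_v(x^v,t)$. The *tracking gain* is
$$\Gamma_\kappa(\mathcal G)=\sup\ \limsup_{t\to\infty}\ \max_v|x^v(t)-x^*(t)| .$$
The supremum runs over all $n$, all initial conditions, and all costs satisfying (A1) and (A2) with $\beta=1$.

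The mean of $\nu$ is conserved and does not affect $x$. We therefore work on $\mathcal Z=\{z=(x,\nu):\Pi\nu=0\}$, where the optimizer is
$$z^*=\big(\mathbf 1\otimes x^*,\,-L^+\nabla f(\mathbf 1\otimes x^*,t)\big).$$
Call $H$ *admissible* if it is symmetric and block-diagonal, with one block per agent, and $\kappa^{-1}I\preceq H\preceq I$. The difference of two solutions of (1) satisfies
$$\dot z=A_{H(t)}z,\qquad A_H=\begin{bmatrix}-H&-L\\ L&0\end{bmatrix},\tag{2}$$
with $H(t)$ admissible.

For $c>0$, a *$(K,c)$-norm* is a norm $\|\cdot\|_*$ on $\mathcal Z$ such that $\|z\|_{\max}\le\|z\|_*\le K\|z\|_{\max}$ and every admissible $A_H$ has matrix measure at most $-c$. In such a norm, (1) contracts with rate $c$ for all costs satisfying (A1). The next lemma is the tracking argument of [1] in this norm.

**Lemma 2.1 (From contraction to tracking).** *If a $(K,c)$-norm exists, then under (A1) and (A2) every solution of (1) in $\mathcal Z$ satisfies*
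$$\|z(t)-z^*(t)\|_{\max}\le Ke^{-ct}\|z(0)-z^*(0)\|_{\max}+3\kappa(K/c)^2\beta .$$

*Proof.* The consensus mode of $A_I$ decays at rate one, so $K/c\ge1$. If $\Pi y=0$, then
$$(0,L^+y)=-A_I^{-1}(y,0)=\int_0^\infty e^{tA_I}(y,0)\,dt,$$
so $\|L^+y\|_{\max}\le(K/c)\|y\|_{\max}$.

By the implicit function theorem, $|\dot x^*|\le\kappa\beta$. Hence $y=\frac d{dt}\nabla f(\mathbf 1\otimes x^*,t)$ has zero mean and $\|y\|_{\max}\le2\kappa\beta$. It follows that $\|\dot z^*\|_{\max}\le3\kappa\beta K/c$. The error $e=z-z^*$ obeys $\dot e=A_{H(t)}e-\dot z^*$, and variation of constants gives the claim. ∎

## 3 Theoretical contraction results

We show that per-agent tracking is governed by the existence, for each agent, of a weight concentrated at that agent in which the network passes a small-gain test.

**Theorem 3.1 (Concentrated weights imply contraction).** *Let $W\ge1$. Assume that for every agent $o$ of a network there is a weight $\phi>0$ with*
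$$\phi(o)\ge1,\qquad\|\phi\|_1\le W,\qquad\|L\|_\phi\le1,\qquad\|L^+\|_\phi\le W,\tag{3}$$
$$\|s(s^2+s+L^2)^{-1}\|_\phi\le1+\tfrac1{2\kappa}\quad\text{for all }s\in\mathrm i\mathbb R\setminus\{0\}.\tag{4}$$
*Then for every $n$ there is a $(K,c)$-norm with $K\le C\kappa W^5$ and $1/c\le C\kappa W^4$.*

*Proof.* Fix $o$ and its weight. By (3), $\|A_H\|_\phi\le2$ for admissible $H$. The matrix $A_I$ is Hurwitz on $\mathcal Z$, since its eigenvalues are $-1$ and the roots of $s^2+s+\lambda_j^2$ for $j\ge2$.

We first bound its resolvent. Let $(s-A_I)(x,\nu)=(w_1,w_2)$ in $\mathcal Z$, and put $w'=w_1+(s+1)L^+w_2$ and $x'=x+L^+w_2$. Then
$$x'=s(s^2+s+L^2)^{-1}w',\qquad\nu=L^+\big(w'-(s+1)x'\big).$$
Use these formulas for $|s|\le4$ and a Neumann series for $|s|>4$. They give $\|(s-A_I)^{-1}\|_\phi\le R:=CW^2$ on the imaginary axis, where we take $R\ge1$.

Now let $\dot z=A_{H(t)}z+w$ in $\mathcal Z$, with $z(0)=0$ and $H(\cdot)$ measurable and admissible. This is the system $A_I$ driven by $(u,0)+w$, where $u=(I-H)x$ satisfies $|u^v|\le(1-1/\kappa)|x^v|$. Write $\|z\|_T^2=\int_0^T\|z\|_\phi^2\,dt$. Plancherel's theorem, causality and (4) give
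$$\|x\|_T\le\big(1+\tfrac1{2\kappa}\big)\big(1-\tfrac1\kappa\big)\|x\|_T+R\|w\|_T .$$
Thus $\|x\|_T\le2\kappa R\|w\|_T$, and
$$\|z\|_T\le R(\|u\|_T+\|w\|_T)\le G\|w\|_T,\qquad G:=3\kappa R^2.\tag{5}$$

Set $c=1/(2G)$ and let $z$ solve (2). The function $\tilde z=\min(t,1)e^{ct}z$ starts at zero and solves the forced system with $w=c\tilde z+1_{[0,1]}e^{ct}z$. By (5), $\|\tilde z\|_T\le CG\|z(0)\|_\phi$ for every $T$. Since $\|z\|_\phi$ changes by a factor of at most $e^2$ in unit time,
$$|z^o(t)|\le\|z(t)\|_\phi\le CGe^{-ct}\|z(0)\|_\phi\le CG\sqrt W\,e^{-ct}\|z(0)\|_{\max}.$$

This holds for every $o$. Define $\|z(0)\|_*$ as the supremum of $e^{ct}\|z(t)\|_{\max}$ over $t\ge0$ and over all measurable admissible $H(\cdot)$. This norm lies between $\|\cdot\|_{\max}$ and $CG\sqrt W\|\cdot\|_{\max}$. Concatenating signals $H(\cdot)$ shows that $\|e^{tA_H}\|_*\le e^{-ct}$. ∎

For the converse, set $m=(1+\kappa^{-1})/2$ and $r=(1-\kappa^{-1})/2$.

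**Theorem 3.2 (Tracking implies concentrated weights).** *Let $\kappa\ge2$ and $\Gamma=\Gamma_\kappa(\mathcal G)<\infty$. For every agent $o$ there is a weight $\phi>0$ with $\phi(o)=1$, $\|\phi\|_1\le(60\Gamma)^2$, and*
$$\|s(s^2+ms+L^2)^{-1}\|_\phi\le1/r\quad\text{whenever }\operatorname{Re}s\ge0,\ s\ne0.\tag{6}$$

*Proof.* A *mode* consists of $s\in\mathrm i\mathbb R\setminus\{0\}$ and $x,u,y\in\mathbb C^N$ with
$$\Pi y=0,\qquad(s^2+ms+L^2)x=su+y .$$
Associate with it the vector in $\mathbb R^{N+1}$ whose entries are $|x(o)|^2-\Gamma^2\|y\|_\infty^2$ and the $N$ numbers $r^2|x(v)|^2-|u(v)|^2$. Finite sums of these vectors form a convex cone. We claim that the cone contains no strictly positive vector.

Otherwise, by Carathéodory's theorem, some $N+1$ modes $(s_k,x_k,u_k,y_k)$ have a strictly positive sum. Give each agent the following signals in $\mathbb C^{N+1}=\mathbb R^{2N+2}$:
$$x=(e^{s_kt}x_k)_k,\quad u=(e^{s_kt}u_k)_k,\quad b=(e^{s_kt}y_k/s_k)_k,\quad\nu=(e^{s_kt}Lx_k/s_k)_k .$$
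They satisfy $\dot x=-mx-L\nu+u+b$ and $\dot\nu=Lx$. The norms $|x^v|$ and $|u^v|$ are constant in time, and $|u^v|<r|x^v|$. Define
$$H_v(t)=mI-\frac{x^v(u^v)^\top+u^v(x^v)^\top-\big((x^v)^\top u^v\big)I}{|x^v|^2}.$$
The eigenvalues of the numerator are among $\pm|x^v||u^v|$ and $-(x^v)^\top u^v$. Hence $\kappa^{-1}I\preceq H_v\preceq I$. Moreover, $H_vx^v=mx^v-u^v$.

Thus $(x,\nu)$ solves (1) for the costs $f_v(\xi,t)=\frac12\xi^\top H_v(t)\xi-b^v(t)^\top\xi$. Their optimizer is zero, and (A2) holds with $\beta^2=\sum_k\|y_k\|_\infty^2$. Positivity of the first entry says that $|x^o|>\Gamma\beta$. After a common rescaling of the modes, this contradicts the definition of $\Gamma$.

Separating the cone from the open positive orthant gives a nonzero pair $(\alpha,\phi)\ge0$ such that every mode satisfies
$$\alpha|x(o)|^2+r^2\|x\|_\phi^2\le\|u\|_\phi^2+\alpha\Gamma^2\|y\|_\infty^2 .$$
We test this inequality three times.

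- Take $s=\mathrm i$ and $u=0$, and let the entries of $x$ be the $N$th roots of unity. Then $\|y\|_\infty\le6$, so $r^2\|\phi\|_1\le36\alpha\Gamma^2$. In particular $\alpha>0$, and we may take $\alpha=1$.
- Take $s=\mathrm i$, $y=0$ and $u=e_o$. By the spectral theorem, $\operatorname{Re}x(o)$ is an average of the numbers $m/((1-\lambda_j^2)^2+m^2)\ge2/5$. Hence $\phi(o)\ge4/25$.
- Take $y=0$, which gives $r\|x\|_\phi\le\|u\|_\phi$. For $u=e_v$ and $s\to0$ we have $x\to\mathbf 1/(mN)$, so $\phi(v)>0$.

The last test proves (6) on the imaginary axis, and the maximum principle extends it to the half-plane. Finally, divide $\phi$ by $\phi(o)$ and use $r\ge1/4$. ∎

## 4 A sparse network with polylogarithmic tracking error

Fix integers $h\ge1$ and $q\ge2$. An agent is a pair $(\mathsf a,\ell)$, where $\mathsf a$ is a word of length $2^h$ over $q$ letters and $\ell\in\{1,\dots,h\}$ is a *port*. Thus $N=hq^{2^h}$.

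For $0\le j\le h$, a *$j$-cell* is a maximal set of agents whose words agree after the first $2^j$ positions. A $0$-cell has $p=qh$ agents, and the $h$-cell contains all agents. For $1\le i\le h$, let $\pi_i$ exchange the first $2^{i-1}$ letters of a word with the next $2^{i-1}$. Set
$$\delta=(128\kappa)^{-6},\qquad d_i=\frac{\delta^i}{2p^4}\quad(0\le i\le h).$$
The graph $\mathcal G(h,q,\kappa)$ has two kinds of edges.

- The agents of each $0$-cell are joined in a path with weights $1/8$.
- Agent $(\mathsf a,i)$ is joined to $(\pi_i\mathsf a,i)$ with weight $hd_i$, unless $\pi_i\mathsf a=\mathsf a$.

Every agent has at most three neighbors.

**Theorem 4.1 (Contraction analysis on the swapped network).** *For every $\kappa\ge1$ and every integer $N_0\ge4$, there are $h$ and $q$ such that $\mathcal G(h,q,\kappa)$ is a network with $N_0\le N\le3N_0$ agents and the following hold.*

(i) *For every $n$ there is a $(K,c)$-norm with $K,\,1/c\le(\log_2N)^{C\log2\kappa}$.*

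(ii) *Under (A1) and (A2), every solution of (1) satisfies*
$$\limsup_{t\to\infty}\ \max_v|x^v(t)-x^*(t)|\le(\log_2N)^{C\log2\kappa}\,\beta .$$

*Proof.* We verify the hypotheses of Theorem 3.1 by comparing $L$ with a dense hierarchical Laplacian $D$. Put $\eta=1/(30\kappa)$ and $b=2/\eta$.

*Step 1: the comparison matrix.* Let $E_j$ average over $j$-cells, and put $E_{-1}=I$ and $E_{h+1}=0$. The matrices $Q_j=E_{j-1}-E_j$, for $0\le j\le h+1$, are mutually orthogonal projections with sum $I$.

Let $S_i$ be the permutation matrix of $(\mathsf a,\ell)\mapsto(\pi_i\mathsf a,\ell)$. Let $P_i$ be the coordinate projection onto port $i$, and let $L_0$ be the Laplacian of the paths. Then
$$L=L_0+\sum_{i=1}^hd_iM_i,\qquad M_i=hP_i(I-S_i).$$
We have
$$M_iE_i=E_iM_i=0,\qquad E_{i-1}M_iE_{i-1}=Q_i.\tag{7}$$
The first identity holds because $S_i$ preserves $i$-cells. For the second, note that $hE_0P_i$ acts as $E_0$ on vectors that do not depend on the port. Moreover, $E_{i-1}S_iE_{i-1}=E_i$, since averaging one block of letters, swapping, and averaging again averages both blocks.

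Define $D=L_0+\sum_{i=1}^hd_iQ_i$. We have $L_0=Q_0L_0Q_0$, and the eigenvalues of $L_0$ on the range of $Q_0$ lie in $[1/(2p^2),1/2]$. Hence the kernel of $D$ consists of the constants, and its other eigenvalues lie in $[d_h,1/2]$.

*Step 2: the weight.* Fix an agent $o$. Let $\psi_0$ be the indicator of its $0$-cell, and let $\psi_k=0$ for $k\ge1$. With $\phi_{-1}=0$, consider the equations
$$\phi_k=\psi_k+\eta^{-2}E_k\phi_{k-1}+\sum_{i=k+1}^hb^{-2(i-k)}E_kS_i(\phi_k+\dots+\phi_{i-1}),\qquad0\le k\le h.\tag{8}$$
The matrices $E_k$ and $S_i$ are doubly stochastic. In the norm $\sum_k(\eta^2/2)^k\|\phi_k\|_1$, the linear part of the right side therefore has norm at most
$$\frac12+\max_l\sum_{k\le l}2^{-(l-k)}\sum_{i>l}b^{-2(i-l)}\le\frac12+\frac2{b^2-1}\le\frac34 .$$
The Neumann series gives a nonnegative solution, and each $\phi_k$ is constant on $k$-cells.

Put $\Phi_k=\sum_{l\ge k}\phi_l$ and $\phi=\Phi_0$. Then $\phi(o)\ge1$ and $\|\phi\|_1\le4pb^{2h}$. From (8) and $E_kS_i\Phi_i=\Phi_i$ we obtain
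$$E_k\phi_{k-1}\le\eta^2\phi_k,\qquad E_kS_i\Phi_k\le b^{2(i-k)}\phi\quad(k<i).\tag{9}$$
Iterating the first inequality shows that $\phi_h>0$ and $E_k\phi\le2\Phi_k$.

*Step 3: a nearby norm in which $D$ is self-adjoint.* Define
$$\|a\|_\circ^2=\sum_{l=0}^h\|(I-E_{l+1})a\|_{\phi_l}^2 .$$
For $l<h$, (9) and Jensen's inequality give $\|E_{l+1}a\|_{\phi_l}^2\le\eta^2\|a\|_{\phi_{l+1}}^2$. By the triangle inequality,
$$(1-\eta)\|a\|_\phi\le\|a\|_\circ\le(1+\eta)\|a\|_\phi.\tag{10}$$
On each $l$-cell, the vectors $Q_0a,\dots,Q_la$ are mutually orthogonal and have zero mean, while $Q_{l+1}a$ is constant. Consequently,
$$\|a\|_\circ^2=\|Q_0a\|_\phi^2+\sum_{j=1}^{h+1}\|Q_ja\|^2_{\Phi_{j-1}} .$$
Thus the $Q_j$ remain orthogonal projections in $\|\cdot\|_\circ$. Since $\phi$ is constant on $0$-cells, $L_0$ is self-adjoint in this norm, and hence so is $D$.

*Step 4: $L$ is a small relative perturbation of $D$.* If $a=E_ka$ and $0\le k<i$, then Jensen's inequality and (9) give
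$$\|E_kS_ia\|_\phi^2\le\sum_v(E_kS_iE_k\phi)(v)\,|a(v)|^2\le2b^{2(i-k)}\|a\|_\phi^2.\tag{11}$$
The vector $S_i\phi$ does not depend on the port, so $S_i\phi\le qE_0S_i\phi\le qb^{2i}\phi$. Hence $\|M_i\|_\phi\le2pb^i$.

By (7), the block $Q_j(M_i-Q_i)Q_k$ vanishes if $\max(j,k)>i$ or if $j=k=i$. Otherwise it equals $Q_jM_iQ_k$. Let $l=\min(j,k)$. For $l\ge1$, this block is $Q_j(I-E_{l-1}S_i)Q_k$. Using (10), (11) and the bound on $\|M_i\|_\phi$, we obtain
$$\|Q_jM_iQ_k\|_\circ\le\begin{cases}3b^{i-l+1},&l\ge1,\\ 3p\,b^{i+1},&l=0.\end{cases}$$

Let $Z=D^{-1/2}(L-D)D^{-1/2}$, where $D^{-1/2}$ is zero on constants. We have $\|D^{-1/2}Q_j\|_\circ=d_j^{-1/2}$ for $1\le j\le h$, and $\|D^{-1/2}Q_0\|_\circ\le p^{-1}d_0^{-1/2}$. The contribution of index $i$ to $Q_jZQ_k$ therefore has norm at most
$$3b^{i-l+1}\delta^{\,i-(j+k)/2}\le3b\,\xi^{\,|j-k|+(i-\max(j,k))},\qquad\xi=b\sqrt\delta .$$
The term with exponent zero vanishes, because it has $j=k=i$. Every row sum and column sum of the block norms is thus at most
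$$6b\big((1-\xi)^{-2}-1\big)\le18b^2\sqrt\delta\le\eta .$$
Schur's test gives
$$L=D^{1/2}(I+Z)D^{1/2},\qquad\|Z\|_\circ\le\eta.\tag{12}$$
By (10) and (12), the kernel of $L$ consists of the constants, $\|L\|_\phi\le1$, and $\|L^+\|_\phi\le2/d_h$. So the graph is a network, and (3) holds with $W=4p^4(128\kappa)^{6h}$.

*Step 5: the small-gain test.* Let $s=\mathrm i\omega\ne0$, and let $\sigma$ be either square root of $-s(s+1)=\omega^2-\mathrm i\omega$. Then
$$|\sigma-\lambda|\ge\tfrac13\max(|\sigma|,\lambda)\qquad\text{for }0\le\lambda\le\tfrac12 .$$
This is immediate if $|\sigma|\ge1$. Otherwise $|\omega|<1$, so $|\arg\sigma|>\pi/8$.

With $\mathcal R=(\sigma-D)^{-1}$, it follows that $\|D\mathcal R\|_\circ\le3$ and $\|D^{1/2}\mathcal R\|_\circ\le3|\sigma|^{-1/2}$. By (12),
$$(\sigma-L)^{-1}-\mathcal R=\mathcal RD^{1/2}Z(I-D\mathcal RZ)^{-1}D^{1/2}\mathcal R .$$
Hence $\sigma(\sigma-L)^{-1}$ and $\sigma(\sigma-D)^{-1}$ differ by at most $9\eta/(1-3\eta)\le10\eta$ in $\|\cdot\|_\circ$. Now
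$$g(\lambda):=\frac s{s^2+s+\lambda^2}=\frac1{2(s+1)}\Big(\frac\sigma{\sigma-\lambda}+\frac{-\sigma}{-\sigma-\lambda}\Big),$$
and $|g(\lambda)|\le1$ for real $\lambda$. Therefore $\|g(L)\|_\circ\le1+10\eta$. By (10), $\|g(L)\|_\phi\le1+13\eta$, which proves (4).

*Step 6: the size.* Let $h$ be the largest integer with $h(2^h)^{2^h}\le N_0$. Let $q$ be the least positive integer with $hq^{2^h}\ge N_0$. Then $2^h\le q\le8\cdot4^h$ and $N/N_0\le(1+2^{-h})^{2^h}<3$.

Since $p\le32^h$ and $2^h\le\log_2N$, we have $W\le(\log_2N)^{C\log2\kappa}$. Theorem 3.1 gives (i), and Lemma 2.1 gives (ii). ∎

**Remark 4.2.** Each level roughly squares the size of a cell, so about $\log\log N$ levels suffice. Each level costs a fixed power of $\kappa$ in the estimate. Theorem 5.3 shows that every bounded-degree network incurs a comparable total cost.

## 5 Lower bounds for every sparse network

Throughout this section, $\mathcal G$ is a network of maximum degree at most $\Delta$, where $\Delta\ge3$. We may assume that its tracking gain is finite.

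### 5.1 Costs with identical curvature

For $\kappa=1$, the costs are $\frac12|x-b^v(t)|^2$ up to terms independent of $x$, so the drift bound holds at every point. Clearly $\Gamma_\kappa\ge\Gamma_1$.

**Theorem 5.1 (Connectivity versus per-agent tracking).** *If $N\ge4\Delta^2$ and $\theta=\lambda_2/\lambda_N$, then $\Gamma=\Gamma_1(\mathcal G)$ satisfies*

(i) $\Gamma\ge\lambda_2^{-2}$;

(ii) $\Gamma\ge\big(\log N/(104\log\Delta)\big)^3$;

(iii) $\Gamma\ge\frac1{128}N^{\theta/(100(\log\Delta)^{3/2})}$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $b(t)=e^{st}y/s$, where $s\ne0$ is imaginary and $\Pi y=0$. The optimizer is zero, and (1) has a solution with $x=e^{st}(s^2+s+L^2)^{-1}y$. Hence
$$\|(s^2+s+L^2)^{-1}y\|_\infty\le\Gamma\|y\|_\infty .$$
Letting $s\to0$ with an eigenvector $y$ proves (i). In particular, $\Gamma\ge1$.

The maximum principle extends the inequality to $\operatorname{Re}s\ge0$. Every $\zeta$ with $\operatorname{Re}\zeta\ge0$ equals $s^2+s$ for such an $s$, so
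$$\|(\zeta+L^2)^{-1}(I-\Pi)\|_\infty\le2\Gamma\qquad(\operatorname{Re}\zeta\ge0,\ \zeta\ne0).\tag{13}$$
This inequality remains true for $L/\lambda_N$, so we may now assume $\lambda_N=1$.

Fix an agent $o$ and set $k=\lfloor\log(N/2)/\log\Delta\rfloor$. Then $k\ge\gamma\log N$, where $\gamma=1/(2\log\Delta)$. Let $a$ be the indicator of the agents at least $k$ edges away from $o$. These are at least half of all agents. The rational function
$$F(\sigma)=\sigma\,e_o^\top(\sigma-L)^{-1}a$$
has its poles in $[\theta,1]$, and $1/2\le F(0)\le1$. Since $e_o^\top L^ja=0$ for $j<k$, we have $|F|\le2\cdot4^{-k}$ on the circle $|\sigma|=8$. By (13),
$$|F(\sigma)+F(-\sigma)-2F(0)|\le4\Gamma|\sigma|^2\qquad\text{if }\operatorname{Re}\sigma^2\le0.\tag{14}$$

Consider the rays $\arg\sigma=\pm\pi/4$. Since $(\sigma+L)^{-1}=\int_0^\infty e^{-\sigma t}e^{-tL}dt$ and $e^{-tL}$ is stochastic, we have $|F(-\sigma)|\le\sqrt2$ there. Thus, on these rays,
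$$|F(\sigma)|\le4(1+\Gamma|\sigma|^2)\le16|1-\sqrt\Gamma\sigma|^2 .$$
Apply the maximum principle to $F(\sigma)(1-\sqrt\Gamma\sigma)^{-2}\exp\big(\frac k3(-\sigma)^{2/3}\big)$ on the region $|\arg\sigma|\ge\pi/4$, $|\sigma|\le8$. The exponent is imaginary on the rays. On the arc, the modulus is at most $4\cdot4^{-k}e^{4k/3}\le4$. Throughout the region we obtain
$$|F(\sigma)|\le16\,|1-\sqrt\Gamma\sigma|^2\exp\big(-\tfrac k3\operatorname{Re}(-\sigma)^{2/3}\big).\tag{15}$$
At $\sigma=\mathrm i/\sqrt{8\Gamma}$, (14) gives $|F(\sigma)|\ge1/4$. Then (15) gives $k\le12\,\Gamma^{1/3}\log72\le52\,\Gamma^{1/3}$, which proves (ii).

On the sector $|\arg\sigma|\le\pi/4$, $|\sigma|\le\theta/2$, we have $|F|\le64\Gamma$ on the sides and $|F|\le\sqrt N$ on the arc. The harmonic measure of the arc is
$$\tfrac4\pi\operatorname{Re}\arctan\big((2\sigma/\theta)^2\big)\le\frac{16|\sigma|^2}{\pi\theta^2}.$$
Since $\log|F|$ is subharmonic, in this sector
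$$\log|F(\sigma)|\le\log(64\Gamma)+\frac{8|\sigma|^2}{\pi\theta^2}\log N .$$
Average this bound and the logarithm of (15) over a circle $|\sigma|=\rho\le\theta/2$. We get
$$-\log2\le\log F(0)\le\log(64\Gamma)-\frac{k\rho^{2/3}}{2\pi}+\frac{2\rho^2}{\pi\theta^2}\log N .$$
The choice $\rho^{2/3}=\theta\sqrt\gamma/4$ gives $\log(128\Gamma)\ge\frac3{32\pi}\gamma^{3/2}\theta\log N$, which proves (iii). ∎

For fixed $\Delta$, polylogarithmic error thus requires $\lambda_2/\lambda_N=O(\log\log N/\log N)$. The roots of $s^2+s+\lambda_2^2$ show that the contraction rate in any norm is at most $2\lambda_2^2$. The vanishing rate in Theorem 4.1 is therefore unavoidable.

### 5.2 Costs with arbitrary curvature

The weight of Theorem 3.2 leaves the heat kernel almost symmetric at large times. The next lemma, proved in the Appendix, makes this precise.

**Lemma 5.2.** *Let $\kappa\ge2$, let $\phi>0$ satisfy (6), and set $B=\operatorname{diag}(\phi)^{1/2}L\operatorname{diag}(\phi)^{-1/2}$. For all $\tau\ge\kappa$,*
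$$\|e^{-\tau B}\|_2\le C,\qquad\|e^{-\tau B}-e^{-\tau B^\top}\|_2\le C\kappa^{-1/2}.$$

**Theorem 5.3 (The exponent grows with the condition number).** *For every $\kappa\ge2$ and $\Delta\ge3$ there is $N_1(\kappa,\Delta)$ such that every network of maximum degree at most $\Delta$ with $N\ge N_1$ agents satisfies*
$$\Gamma_\kappa(\mathcal G)\ge(\log N)^{\frac1{12}\log\kappa-C}.$$

*Proof.* We may assume $\Gamma:=\Gamma_\kappa(\mathcal G)\le(\log N)^{\log\kappa}$. Fix an agent $o$, take $\phi$ from Theorem 3.2, and set $y=-\frac12\log\phi$. Let $X_t$ be the Markov chain with transition matrices $e^{-tL}$ and $X_0=o$. By an *increment* we mean a change of $y(X_t)$.

We show that each large increment over a prescribed interval costs a factor $C\kappa^{-1/2}$ in probability. We then show that a typical path has order $\log\log N$ such increments, at times that can be specified with few choices.

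*Step 1: the cost of an increment.* For a set $U\subseteq\mathbb R$, define the nonnegative matrix
$$V_{\tau,U}(v,v')=e^{-\tau L}(v,v')\,e^{y(v')-y(v)}\,1\{y(v')-y(v)\in U\}.$$
Consider consecutive time intervals of lengths $\tau_1,\dots,\tau_k$, starting at zero. The probability that their increments lie in $U_1,\dots,U_k$ is
$$e_o^\top V_{\tau_1,U_1}\cdots V_{\tau_k,U_k}\,\phi^{1/2}\le60\,\Gamma\prod_j\|V_{\tau_j,U_j}\|_2.\tag{16}$$
For $\tau\ge\kappa$ and $R\ge8$, we claim that
$$\|V_{\tau,\mathbb R}\|_2\le C,\qquad\|V_{\tau,(-\infty,-R]}\|_2\le e^{-R},\qquad\|V_{\tau,[R/8,2R]}\|_2\le C\kappa^{-1/2}.\tag{17}$$
The first matrix is $e^{-\tau B}$. The second is entrywise at most $e^{-R}e^{-\tau L}$, and the spectral norm is monotone on nonnegative matrices.

For the third, write $d=y(v')-y(v)$. The matrix $e^{-\tau B}-e^{-\tau B^\top}$ has entries $2e^{-\tau L}(v,v')\sinh d$. Multiply them by
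$$\chi(d)=\big(1-|d-2R|/(2R)\big)_+ .$$
By Fejér's formula, $\chi(d)$ is an average of the functions $e^{\mathrm i\xi(d-2R)}$ under a probability density in $\xi$. Each of these acts by multiplication on both sides with diagonal unitary matrices, so the norm does not increase. The resulting matrix is nonnegative and entrywise at least $V_{\tau,[R/8,2R]}/20$. Lemma 5.2 now proves (17).

*Step 2: a typical path.* Let $J\ge0$ be the least integer with $t_*:=2^J\kappa\ge\lambda_2^{-1}\log N$. By Theorem 5.1(i), $2^J\le2\sqrt\Gamma\log N$. Call the multiples of $\kappa$ in $[0,t_*]$ *grid times*, and put $R_0=\sqrt{\log N}$. Consider three events:

(a) $y(X_{t_*})>\frac14\log N$;

(b) every increment between two grid times exceeds $-R_0$;

(c) every increment between consecutive grid times is at most $R_0$.

All entries of $e^{-t_*L}$ are at most $2/N$, and at most $\sqrt N\|\phi\|_1$ agents have $y\le\frac14\log N$. So (a) fails with probability at most $C\Gamma^2/\sqrt N$. By (16) and (17), (b) fails with probability at most $C4^J\Gamma e^{-R_0}$.

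For (c), let $\varrho=R_0/(2\log\Delta)$. The chain jumps at rate at most one, so it makes more than $\varrho$ jumps in time $\kappa$ with probability at most $e^{2\kappa-\varrho}$. At most $\Delta^{\varrho+1}=\Delta e^{R_0/2}$ agents can be reached within $\varrho$ jumps. By the first bound in (17), any particular transition with increment above $R_0$ has probability at most $Ce^{-R_0}$. Hence (c) fails with probability at most
$$2^J\big(e^{2\kappa-\varrho}+C\Delta e^{-R_0/2}\big).$$

Both $\Gamma$ and $2^J$ are polylogarithmic in $N$. For $N\ge N_1(\kappa,\Delta)$, the three events therefore hold together with probability at least $1/2$.

*Step 3: bisection.* Fix a path satisfying (a)–(c). Start with $I_0=[0,t_*]$, and let $I_{j+1}$ be a half of $I_j$ with the larger increment. Write $Y_j$ for the increment over $I_j$. Then
$$Y_0>\tfrac14\log N,\qquad Y_{j+1}\ge Y_j/2,\qquad Y_J\le R_0 .$$
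Let $R_k=4^kR_0$, and let $k_*$ be the largest $k$ with $R_k\le\frac14\log N$. For large $N$, we have $\frac13\log\log N\le k_*\le\log\log N$.

For $0\le k\le k_*$, let $j_k$ be the first index with $Y_{j_k}\le R_k$. Then $Y_{j_k}>R_k/2$, and so $1\le j_{k_*}<\dots<j_0\le J$.

For $k\ge1$, the set $I_{j_k}\setminus I_{j_{k-1}}$ consists of a left and a right interval, one of which may be empty. Their increments sum to a number in $(R_k/4,R_k]$. By (b), the larger increment lies in $[R_k/8,2R_k]$. We have found $k_*$ nonoverlapping grid intervals whose increments lie in prescribed ranges.

These intervals are determined by $I_J$, the set $\{j_0,\dots,j_{k_*}\}$, and the choices of side. There are at most $2^J\cdot2^J\cdot2^{k_*}$ possibilities. For each one, apply (16), using the third bound of (17) on the chosen intervals and the first bound on the nonempty gap, if any, before each. The union bound gives
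$$\tfrac12\le60\,\Gamma\,4^J(C\kappa^{-1/2})^{k_*}\le240\,\Gamma^2(\log N)^2(C\kappa^{-1/2})^{k_*}.$$
The bounds on $k_*$ complete the proof. ∎

**Corollary 5.4 (Optimal order).** *Fix $\kappa\ge1$ and $\Delta\ge3$. Let $\Gamma^*(N)$ be the infimum of $\Gamma_\kappa$ over networks with at least $N$ agents and maximum degree at most $\Delta$. For all sufficiently large $N$,*
$$(\log N)^{C^{-1}\log2\kappa}\le\Gamma^*(N)\le(\log N)^{C\log2\kappa}.$$
*The same bounds hold for the infimum of $K/c$ over such networks and over pairs $(K,c)$ for which a $(K,c)$-norm exists in every dimension.*

*Proof.* Theorem 4.1 gives the upper bounds. For the lower bound on $\Gamma^*$, use Theorem 5.3 when $\kappa$ exceeds a large absolute constant, and Theorem 5.1(ii) otherwise. The lower bound on $K/c$ follows from Lemma 2.1, which gives $\Gamma_\kappa\le3\kappa(K/c)^2$. ∎

**Remark 5.5 (Scope).** Theorem 5.3 needs only quadratic costs in dimension $2N+2$. Their Hessians vary in time, so they satisfy (A2) but not the drift bound at every point assumed in [1]. Under that stronger assumption, Theorems 4.1 and 5.1 still show that the optimum is $(\log N)^{\Theta(1)}$ for fixed $\kappa$, but we do not prove that its exponent grows with $\kappa$. The statement about $K/c$ involves no drift assumption.

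## 6 Conclusion

On suitably weighted networks of maximum degree three, the tracking bound of [1] improves to a polylogarithmic bound for every agent, with no change to the dynamics. Under (A1) and (A2), and uniformly in the dimension, the best order over bounded-degree networks is $(\log N)^{\Theta(\log2\kappa)}$. Reaching it requires a vanishing spectral gap.

The constants in our construction are large, so the improvement is asymptotic. We leave open the best constant in the exponent, its growth with $\kappa$ in fixed dimension, and whether equal edge weights suffice.

## Appendix: Proof of Lemma 5.2

Put $\mu=1/\kappa=m^2-r^2$. For $\zeta\ne0$ with $\operatorname{Re}\zeta\ge0$, let $T(\zeta)=\zeta(\zeta+B^2)^{-1}$. Write $\zeta=s^2+ms$ with $\operatorname{Re}s\ge0$, so that $|s|^2\le|\zeta|$. Then (6) gives
$$\|T(\zeta)\|_2\le|s+m|/r\le4(1+|\zeta|^{1/2}).\tag{18}$$

We first show that $T(\zeta)$ is almost symmetric for small $\zeta$. Consider the Hermitian matrix $Y=(B^2-(B^2)^\top)/(2\mathrm i)$. For $\omega>0$, (6) at $s=\pm\mathrm i\omega$ gives
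$$\|(B^2-\omega^2\pm\mathrm im\omega)x\|_2\ge r\omega\|x\|_2 .$$
Squaring and using $2m\ge1$, we obtain
$$|x^{\mathsf H}Yx|\le\mathcal Q(x):=\omega^{-1}\|(B^2-\omega^2)x\|_2^2+\mu\omega\|x\|_2^2 .$$
Since $\mathcal Q$ is a positive definite Hermitian form, it follows that $|x_2^{\mathsf H}Yx_1|^2\le\mathcal Q(x_1)\mathcal Q(x_2)$ for all $x_1,x_2$.

Suppose $|\zeta|\le\mu$, and choose $\omega=|\zeta|/\sqrt\mu$, so that $\omega^2\le|\zeta|$. Let $a$ be a unit vector and $x=T(\zeta)a$. Then $\|x\|_2\le8$ and $B^2x=\zeta(a-x)$. Hence $\mathcal Q(x)\le C\sqrt\mu\,|\zeta|$, and the same holds with $\bar\zeta$ in place of $\zeta$. The resolvent identity reads
$$T(\zeta)^\top-T(\zeta)=2\mathrm i\,\zeta^{-1}\,T(\bar\zeta)^{\mathsf H}\,Y\,T(\zeta).$$
Therefore
$$\|T(\zeta)-T(\zeta)^\top\|_2\le C\sqrt\mu\qquad(|\zeta|\le\mu).\tag{19}$$

Now let $\psi(\sigma)=e^{-\tau\sigma}-(1+\tau^2\sigma^2)^{-1}$. On the sector $\Sigma=\{|\arg\sigma|\le\pi/4\}$, this function is holomorphic and satisfies
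$$|\psi(\sigma)|\le C\min\big(\tau|\sigma|,(\tau|\sigma|)^{-2}\big).$$
The matrix $B$ is diagonalizable with nonnegative eigenvalues. Cauchy's formula, applied to each eigenvalue, gives
$$e^{-\tau B}=T(\tau^{-2})+\frac1{\pi\mathrm i}\int_{\partial\Sigma}\psi(\sigma)\,T(-\sigma^2)\,\frac{d\s\sigma}\sigma ,$$
where the boundary is positively oriented.

By (18), the part of the integral with $|\sigma|\ge\sqrt\mu$ has norm at most
$$C\tau^{-2}\int_{\sqrt\mu}^\infty\frac{1+\rho}{\rho^3}\,d\rho\le C\mu\qquad(\tau\ge\kappa).$$
On the remaining part, $\int|\psi(\sigma)|\,|d\sigma|/|\sigma|\le C$. The bound $\|T\|_2\le8$ and estimate (19) hold there, and they also hold at $\tau^{-2}\le\mu$. This proves both assertions. ∎
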